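\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RMS}{\mathrm{RMS}}

\begin{document}
\begin{frontmatter}

\title{Minimax Root-Mean-Square Error of Model-Free Error Estimation for Linear Discriminant Analysis with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When data are scarce, the error of a classifier has to be estimated from its training sample. For linear discriminant analysis (LDA), the accuracy of such estimates has been studied mostly under Gaussian assumptions. Without a model, the standard guarantee is a Root-Mean-Square (RMS) error of order $\sqrt{p/n}$, where $p$ is the dimension and $n$ the sample size. This paper finds the order of the best possible model-free RMS for LDA with estimated covariance. Under the Kolmogorov condition $p/n\to J$, the minimax RMS over all estimators and all distributions is of order $J$. In particular, no estimator is uniformly consistent when $J>0$. This holds already for a Gaussian model with one contaminating Gaussian component, and even for the Bayesian MMSE estimator with a correct prior. If the decision threshold is randomized by as little as $n^{-1/4}$, the minimax RMS is of order $p/n+1/\sqrt n$ for all $p\le n-2$, and leave-one-out attains it. By contrast, when the covariance matrix in the discriminant is fixed in advance, the error can be estimated consistently, uniformly over all distributions and all dimensions.
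\end{abstract}

\end{frontmatter}

\section{Introduction}

A designed classifier is of little use unless its error, $\eps$, is known with some accuracy. If no data can be spared for testing, an estimate $\hat\eps$ must be computed from the training sample, and its accuracy is measured by
\begin{equation}
\RMS[\hat\eps]=\sqrt{E[(\hat\eps-\eps)^2]}.
\end{equation}
Both $\eps$ and $\hat\eps$ depend on the sample.

For linear discriminant analysis (LDA), most analytic results assume Gaussian classes, and many use the Raudys-Kolmogorov asymptotics, in which the dimension $p$ and the sample size $n$ grow proportionally \cite{RY}. With known covariance, the RMS of resubstitution and leave-one-out was approximated in \cite{ZBD}. Zollanvari and Dougherty \cite{ZD} did the same for the Bayesian minimum mean-square-error (MMSE) estimator of \cite{DD} and showed that its unconditional RMS tends to zero. Their paper rests on the premise that accurate small-sample error estimation is impossible without a distributional model, and it names unknown covariance as the next problem. These two points lead to the question studied here. How accurately can the error of LDA with estimated covariance be estimated, by any method, when no model is assumed?

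Earlier work leaves a wide range of possible answers. The Vapnik-Chervonenkis (VC) inequality shows that resubstitution has RMS $O(\sqrt{p/n})$ for every linear rule and every distribution \cite{DGL,VW}. Distribution-free bounds for leave-one-out require some form of stability \cite{RW,DW,KR,FKRTT}, which least-squares rules need not have; see \cite{BCRT} for the case $p\approx n$. Under Gaussian or random-matrix assumptions, consistent estimation is possible with $p$ proportional to $n$, for LDA \cite{ZD15} and for regression \cite{RZM,PWRT,SL}. On the negative side, Gastpar et al.\ \cite{GNSW} give rules whose error no estimator can track, using parities and other nearly orthogonal labelings, and \cite{NUW} gives lower bounds for $k$-fold cross-validation. To our knowledge, nothing in this literature excludes either a model-free RMS of order $1/\sqrt n$ for LDA or the optimality of the VC rate.

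We show that the answer lies strictly between the two. If $p/n\to J\in(0,1)$, the best model-free RMS is of order $J$. Thus the premise of \cite{ZD} is a theorem when the covariance is estimated, although the loss is of order $J$ and not $\sqrt J$. For the known-covariance discriminant analyzed in \cite{ZD}, the best model-free RMS tends to zero at a rate that does not involve $p$.

We use stratified sampling with equal class sizes, as in the sample-size calculations of \cite{ZD}, and equal class probabilities. The sample $S$ consists of $m=n/2$ independent points from each of two \emph{arbitrary} distributions $\Pi_0,\Pi_1$ on $R^p$. The error is $\eps=(\eps_0+\eps_1)/2$, where $\eps_i$ is the probability, given $S$, of misclassifying a new point from $\Pi_i$. LDA assigns $x$ to class 1 when Anderson's statistic
\begin{equation}\label{W}
W(x)=\Big(x-\frac{\bar x_0+\bar x_1}{2}\Big)^T\hat\Sigma^{-1}(\bar x_0-\bar x_1)
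\end{equation}
is at most zero. Here $\bar x_i$ are the sample means and $\hat\Sigma$ is the pooled sample covariance matrix. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Model-Free Minimax RMS}

Label class 0 by $y=1$ and class 1 by $y=-1$, and let $f_S(x)=\theta_S^T(1,x^T)^T$ be the least-squares fit to the labels. If $\hat\Sigma$ is nonsingular, then $f_S$ is a positive multiple of $W$ \cite{An}. If the least-squares solution is not unique, we take the one of minimum norm. This defines LDA for every sample.

We also consider a slightly randomized threshold. For $0\le h\le 1/2$, let $\psi^{(h)}$ assign $x$ to class 1 when $f_S(x)\le hU$, where $U$ is uniform on $[-1,1]$ and is drawn anew for each decision. Let $\eps^{(h)}$ be its error. The case $h=0$ is LDA itself. The model-free minimax RMS is
\begin{equation}
\mathcal R_h(n,p)=\inf_{\hat\eps}\ \sup_{\Pi_0,\Pi_1}\sqrt{E\big[(\hat\eps-\eps^{(h)})^2\big]},
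\end{equation}
where the infimum is over all measurable functions of $S$.

The leave-one-out estimator $\hat\eps^{\,l,h}$ is the average over $j$ of the probability, with respect to $U$, that $x_j$ is misclassified when $f_S$ is replaced by the least-squares fit $f_{S-j}$ to the other $n-1$ points.

\section{Lower Bound on the RMS}

The first theorem applies to every estimator. All proofs are in the Appendix.

\begin{theorem}\label{lower}
For all even $n\ge C$, all $1\le p\le n-2$ and all $0\le h\le1/2$,
\begin{equation}
\mathcal R_h(n,p)\ge c\Big(\frac pn+\frac1{\sqrt n}\Big).
\end{equation}
Moreover, for $p\ge33$ there is a model
\begin{equation}\label{contam}
\Pi_0=(1-q)N(\mu_0,\Sigma)+qN(\mu',\Sigma'),\qquad \Pi_1=N(\mu_1,\Sigma),\qquad q=\frac{p-1}{2n},
\end{equation}
with nonsingular covariance matrices and with only $\Sigma'$ unknown, and a prior on $\Sigma'$, for which the Bayesian MMSE error estimator has unconditional RMS at least $cp/n$. \quad$\blacksquare$
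\end{theorem}

One expects trouble when $p$ is close to $n$, because the fit then interpolates the data. The proof reproduces this situation inside a subpopulation, whatever the ratio $p/n$. The contaminating features have widely separated scales. If $N$ contaminated points occur in the sample, least squares interpolates them using exactly the $N$ largest features, so the subpopulation is at its own interpolation threshold for every likely value of $N$. Its error then depends on the variance of the $N$th feature given the preceding ones. The sample contains one degree of freedom for estimating that variance.

\section{Upper Bounds on the RMS}

\subsection{Leave-One-Out}

\begin{theorem}\label{loo}
For all $\Pi_0,\Pi_1$, all $n,p$ and all $0<h\le1/2$,
\begin{equation}\label{loobound}
\sqrt{E\big[(\hat\eps^{\,l,h}-\eps^{(h)})^2\big]}\le C\Big(\frac1{\sqrt n}+\frac pn+\frac{\sqrt p}{hn}\Big).
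\end{equation}
Furthermore, let $\hat\nu_h$ be the fraction of sample points with $|f_{S-j}(x_j)|\le h$. Then the root mean square of $\big(|\hat\eps^{\,l,0}-\eps^{(0)}|-\hat\nu_h\big)_+$ satisfies the same bound. \quad$\blacksquare$
\end{theorem}

No moment, conditioning or stability assumption is made. The proof uses a reciprocity in least squares: the effect of one point on the loss at a second, multiplied by the effect of the second on the first, is controlled by their squared residual correlation. The second statement concerns ordinary LDA and the ordinary error count, and its additional term $\hat\nu_h$ is observable.

\subsection{LDA with the Exact Threshold}

The term $\hat\nu_h$ cannot be dropped. If $\Pi_0=\Pi_1$ is a point mass, then $\hat\eps^{\,l,0}=1$ while $\eps^{(0)}=1/2$. Deleting a point shifts the discriminant systematically, and an arbitrarily small shift matters when many points lie near the threshold. A different estimator removes this effect.

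\begin{theorem}\label{exact}
There is a sequence $\omega_n\to0$ such that, for all $n$ and $p$,
\begin{equation}
\mathcal R_0(n,p)\le C\,\frac pn+\omega_n. \quad\blacksquare
\end{equation}
\end{theorem}

This estimator does not delete the influence of a point on its own score. It replaces that influence by the suitably scaled influence of the same point on a similar sample point.

\subsection{Known Covariance}

\begin{theorem}\label{known}
Replace $\hat\Sigma$ in (\ref{W}) by any fixed positive definite matrix, and use any fixed threshold. The error of the resulting rule has an estimator with $\RMS[\hat\eps]\le Cn^{-1/88}$ for all $p$ and all $\Pi_0,\Pi_1$. \quad$\blacksquare$
\end{theorem}

We have not optimized the exponent. The theorem shows that the obstruction in Theorem~\ref{lower} comes from estimating the covariance.

\section{Examination of the Minimax RMS}

Since $2\sqrt p/(hn)\le p/n+1/(h^2n)$, Theorems \ref{lower}--\ref{exact} combine as follows.

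\begin{corollary}\label{main}
If $n\to\infty$ and $p/n\to J\in[0,1)$, then
\begin{equation}\label{kol}
cJ\le\liminf\mathcal R_0(n,p)\le\limsup\mathcal R_0(n,p)\le CJ.
\end{equation}
If $n\ge C$, $p\le n-2$ and $n^{-1/4}\le h\le1/2$, then
\begin{equation}\label{finite}
c\Big(\frac pn+\frac1{\sqrt n}\Big)\le\mathcal R_h(n,p)\le C\Big(\frac pn+\frac1{\sqrt n}\Big),
\end{equation}
and leave-one-out attains the upper bound. \quad$\blacksquare$
\end{corollary}

In the setting of (\ref{finite}), the sample size that guarantees an RMS of at most $\tau$ without a model is of order
\begin{equation}
\frac p\tau+\frac1{\tau^2},
\end{equation}
whereas the VC bound asks for order $p/\tau^2$. Dimensionality has no effect on the rate while $p\le\sqrt n$, and it determines the rate beyond that point.

The Bayesian MMSE estimator minimizes the unconditional RMS, so the upper bounds in (\ref{kol}) and (\ref{finite}) hold for it under \emph{every} prior on $(\Pi_0,\Pi_1)$. By Theorem~\ref{lower}, the term $p/n$ is attained by a prior on the model (\ref{contam}). Hence the vanishing unconditional RMS found in \cite{ZD} does not follow from having a correct prior. It depends on the model and the rule.

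\section{Conclusion}

For LDA with estimated covariance, uniformly consistent model-free error estimation is possible if and only if $p/n\to0$. Under the Kolmogorov condition the unavoidable RMS is of order $p/n$. After a vanishing randomization of the threshold, leave-one-out is optimal up to a constant among all estimators.

The constant in the lower bound is small and the least favorable matrices $\Sigma'$ are severely ill-conditioned, so Theorem~\ref{lower} limits guarantees and does not describe typical data. The estimators of Theorems~\ref{exact} and \ref{known} are not intended for practice. We have not determined the exact limit in (\ref{kol}) or the best sequence $\omega_n$.

\section*{Appendix}

\section*{Proof of Theorem 1}

Steps 1--4 prove the statement about (\ref{contam}). This gives $\mathcal R_h\ge cp/n$ for $p\ge33$, since a Bayes risk is a lower bound on the minimax risk. Step 5 gives $\mathcal R_h\ge c/\sqrt n$, which also covers $p<33$.

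\emph{Step 1: the model.} Put $k=p-1$ and write $x=(x_0,\dots,x_k)$. Let $a=\alpha/\sqrt k$. The absolute constants $\alpha\le1/4$ and $\Lambda\ge2$ are chosen in Step 3, the numbers $L_j$ in Step 4, and $R$ last. Each point has its own independent standard normal variables $\xi_0,\dots,\xi_k$. A \emph{clean} point with label $y$ has
\[
x_0=y+R^{-k-1}\xi_0,\qquad x_j=\xi_j\quad(1\le j\le k).
\]
A \emph{contaminated} point has
\[
x_0=1-a+R^{-k-1}\xi_0,\qquad x_j=R^{k+1-j}u_j,\qquad u_j=(u_1,\dots,u_{j-1})\,b_j+\eta_j\xi_j .
\]
Class-1 points are clean, and a class-0 point is contaminated with probability $q=k/(4m)$. Under the prior all parameters are independent, $\eta_j$ is uniform on $\{1,\Lambda\}$, and $b_j\sim N(0,L_j^2I_{j-1})$. This is a model of the form (\ref{contam}).

The number $N$ of contaminated sample points has mean $k/4$. By Chebyshev's inequality, $k/8\le N\le k/2$ with probability at least $1/2$. We condition on such a value of $N$ and on which points are contaminated. Note that $2\le N<m$.

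\emph{Step 2: the fit as $R\to\infty$.} Let $U_N$ be the $N\times N$ matrix whose rows are the vectors $(u_1,\dots,u_N)$ of the contaminated sample points. It is almost surely invertible. Put $t=(a,\dots,a)^T\in R^N$ and $w=U_N^{-1}t$. In this step all variables other than $R$ are fixed, and implied constants may depend on them.

Let $\delta=R^{-(k+1-N)}$. The function $x_0+\sum_{j\le N}R^{-(k+1-j)}w_jx_j$ has residual $O(\delta)$ at every sample point. Hence so does the least-squares fit, which we write as
\[
f_S(x)=x_0+\sum_{j\le N}R^{-(k+1-j)}w'_jx_j+(1,x_0,x_{N+1},\dots,x_k)\,v .
\]
The clean rows $(1,x_0,x_{N+1},\dots,x_k)$ converge to $(1,y,\xi_{N+1},\dots,\xi_k)$. There are $n-N\ge k-N+2$ of them and both labels occur, so the limiting matrix almost surely has full column rank. The clean residuals therefore give $|v|=O(\delta(1+|w'|))$. The contaminated residuals then give
\[
U_Nw'=t+O(\delta+R^{k-N}|v|)=t+O\big((1+|w'|)/R\big).
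\]
Thus $w'\to w$ and $R^{k-N}|v|\to0$.

It follows that $f_S(x)\to y$ at a new clean point, and $f_S(x)\to1-a+\sum_{j\le N}w_ju_j$ at a new contaminated point. The last sum is $N(0,\sigma^2)$ for some $\sigma>0$. Consequently
\begin{equation}\label{limerr}
\eps^{(h)}\to\frac q2\,\Psi(\sigma),\qquad \Phi\Big(-\frac3{2\sigma}\Big)\le\Psi(\sigma)\le\Phi\Big(-\frac1{4\sigma}\Big),
\end{equation}
where $\Psi(\sigma)=E\,\Phi((hU-1+a)/\sigma)$ and $\Phi$ is the standard normal distribution function. In particular, the values of $\Psi$ on $\sigma\le1/4$ and on $\sigma\ge6$ differ by at least $\Phi(-1/4)-\Phi(-1)>1/5$.

\emph{Step 3: the size of $\sigma$.} The vector $(u_1,\dots,u_N)$ is an invertible linear image of $(\xi_1,\dots,\xi_N)$, and interpolation is invariant under such maps. Let $[X,\xi]$ be the $N\times N$ standard Gaussian matrix of these variables at the contaminated sample points, $\xi$ being its last column. Then $\sigma=|[X,\xi]^{-1}t|$. Let $\nu$ be a unit normal to the columns of $X$, and put $g=\nu^T\xi$. The variable $g$ is standard normal and independent of $(X,X^+\xi)$, where $X^+$ is the pseudoinverse. Solving the linear system gives
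\begin{equation}\label{sigma}
\sigma=\Big|(X^+t,\,0)+\frac{\nu^Tt}{g}\,(-X^+\xi,\,1)\Big| .
\end{equation}

For a Wishart matrix $V$ with identity scale, dimension $N-1$ and $N$ degrees of freedom, and a fixed $v\ne0$, the ratio $|v|^2/v^TV^{-1}v$ is $\chi^2_2$ \cite{An}. Hence $|X^+\xi|^2$ is distributed as a ratio $\chi^2_{N-1}/\chi^2_2$ of independent variables. By rotation invariance, $|X^+\xi|$ is also distributed as $|\xi|\,|X^+t|/|t|$, and $\nu$ is uniform on the sphere up to sign. So the logarithms of
\[
|X^+\xi|/\sqrt N,\qquad |X^+t|/|t|,\qquad \sqrt N\,|\nu^Tt|/|t|
\]
are tight, uniformly in $N\ge2$. There is therefore an absolute $B\ge1$ such that the event
\[
\mathcal E=\Big\{|X^+t|\le B|t|,\quad |t|/B\le|\nu^Tt|\sqrt{1+|X^+\xi|^2}\le B|t|\Big\}
\]
has probability at least $1/2$.

We have $\alpha/3\le|t|\le\alpha$. Take $\alpha=1/(12B)$, and take $\Lambda$ with $(\alpha/3)(\Lambda/B-B)\ge6$. On $\mathcal E$, (\ref{sigma}) gives
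\begin{equation}\label{two}
\sigma\le1/4\ \text{ if }|g|\ge1/2,\qquad \sigma\ge6\ \text{ if }|g|\le1/\Lambda .
\end{equation}

\emph{Step 4: the posterior.} Let $\mathcal G$ consist of the types of the sample points, their variables $\xi_0$, the variables $\xi_j$ of the clean points, the variables $u_j$ of the contaminated points, the parameters $(b_j,\eta_j)$ for $j\ne N$, and $X^+\xi$. This information does not depend on $R$, and it determines $S$ for every $R$.

Let $Y$ be the first $N-1$ columns of $U_N$. Its column space is that of $X$, so the last column of $U_N$ is
\[
Yb_N+\eta_N\xi=Yb'+e\,\nu,\qquad b'=b_N+\eta_NY^+\xi,\quad e=\eta_Ng .
\]
The features $u_j$ with $j>N$ are generated from earlier features, revealed parameters and independent noise, so they carry no further information. Consider the idealized experiment in which $b'$ is replaced by an independent $N(0,L_N^2I)$ vector. Its total variation distance from the true experiment tends to zero as $L_N\to\infty$, at a rate that depends only on the law of $\eta_NY^+\xi$, hence only on $N$ and $L_2,\dots,L_{N-1}$.

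In the idealized experiment, $e$ is the only information about $(\eta_N,g)$. On the event $1/2\le|e|\le1$, the posterior odds of $\eta_N=\Lambda$ against $\eta_N=1$ lie between $1/\Lambda$ and $2/\Lambda$. This event is independent of $\mathcal E$ and has probability at least $c$. When both events occur, (\ref{two}) shows that the two possible values of $\Psi(\sigma)$ differ by more than $1/5$. Thus every estimator of $\Psi(\sigma)$ has mean square error at least an absolute constant $c_0>0$.

Choose $L_2,L_3,\dots$ successively so that each total variation distance is at most $c_0/2$. Since $0\le\Psi\le1$, the true experiment has $E\,\mathrm{Var}(\Psi(\sigma)\mid\mathcal G)\ge c_0/2$ for every $N$ under consideration. By (\ref{limerr}) and bounded convergence, for large $R$,
\[
E\,\mathrm{Var}(\eps^{(h)}\mid S)\ge E\,\mathrm{Var}(\eps^{(h)}\mid\mathcal G)\ge cq^2 .
\]

\emph{Step 5: the term $1/\sqrt n$.} Let the first feature be $-y$ with probability $\pi$ and $y$ otherwise, and let the other features vanish. Take $\pi=1/8$ or $\pi=1/8+c/\sqrt n$. The fitted values at the two possible points tend to $\pm3/4$, so $\eps^{(h)}=\pi$ with probability tending to one. For small $c$, Pinsker's inequality puts the two laws of $S$ within total variation distance $1/2$. For large $n$, every estimator therefore errs by at least $c/(2\sqrt n)$ with probability at least $1/5$ under one of them. \ $\blacksquare$

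\section*{Least-Squares Identities and Moments}

Represent a labeled point by $z=y(1,x^T)^T\in R^d$, where $d=p+1$, and regard $\Pi_0$ as a law for $z$. For a list $A$ of such vectors and $\lambda>0$, put
\begin{gather*}
G_A=\lambda I+\sum_{z\in A}zz^T,\qquad \theta_A=G_A^{-1}\sum_{z\in A}z,\qquad r_A(z)=1-\theta_A^Tz,\\
K_A(z,z')=z^TG_A^{-1}z',\qquad D_A(z)=1+K_A(z,z).
\end{gather*}
As $\lambda\downarrow0$, $\theta_A$ tends to the minimum-norm least-squares solution. Write $A+F$ for concatenation. The Sherman-Morrison formula gives
\begin{equation}\label{one}
\begin{aligned}
\theta_{A+z}&=\theta_A+G_A^{-1}z\,r_A(z)/D_A(z),\\
K_{A+z}(v,v')&=K_A(v,v')-K_A(v,z)K_A(z,v')/D_A(z).
\end{aligned}
\end{equation}
For a list $F$, with $M=I+K_A(F,F)$,
\begin{equation}\label{block}
\begin{gathered}
\theta_{A+F}=\theta_A+\sum_{z\in F}G_A^{-1}z\,r_{A+F}(z),\qquad r_A(F)=M\,r_{A+F}(F),\\
K_A(F,v)=M\,K_{A+F}(F,v),\qquad K_{A+F}(F,F)=I-M^{-1}.
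\end{gathered}
\end{equation}
We also have
\begin{equation}\label{sums}
\sum_{z\in A}K_A(z,z)\le d,\qquad \sum_{z\in A}K_A(v,z)^2\le K_A(v,v),\qquad \sum_{z\in A}r_A(z)^2\le|A|,
\end{equation}
the last by comparing the penalized sum of squares at $\theta_A$ and at $0$.

Let $A$ consist of $m$ class-1 points and $a$ class-0 points, where $m/2\le a\le m$. Let $z_1,z_2,z_3$ be further independent class-0 points, denoted by their indices. Quantities without a subscript list refer to $A$. Put
\[
t_i=\min(1,K_{ii}),\qquad I_i=1\{K_{ii}\le1\},\qquad s_i=(1+|r_i|)I_i,\qquad \kappa_{ij}=\frac{K_{ij}}{\sqrt{D_iD_j}} .
\]
The first bound below is the familiar averaging of leverages \cite{FW,Mo}.

\begin{lemma}\label{mom}
Uniformly in $\lambda$,
\[
E[t_1]\le\frac{Cd}n,\qquad E[t_1t_2(1+s_3^2)]\le\frac{Cd^2}{n^2},\qquad E[\kappa_{12}^2I_2(1+s_3^2)]\le\frac{Cd}{n^2}.
\]
\end{lemma}

\emph{Proof.} Each bound follows by adding points to $A$, averaging over which class-0 points of the enlarged list are the added ones, and using (\ref{sums}). First, $t_1\le2K_{A+1}(1,1)$, so $E[t_1]\le2d/(a+1)$.

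If $K_{11}\ge K_{22}$, then $K_{A+2}(1,1)\ge K_{11}/D_2\ge K_{11}/D_1$, and hence $K_{A+1+2}(1,1)\ge t_1/3$. By symmetry,
\[
E[t_1t_2]\le12\,E\big[K_{A+1+2}(1,1)\,K_{A+2}(2,2)\big]\le\frac{12d^2}{(a+1)(a+2)},
\]
where we sum over the choice of point 2 first. These two bounds hold for every $a$.

If $I_3=1$, then $G_{A+3}\preceq2G_A$. So $t_1t_2s_3^2\le4t_1't_2'(1+2|r_3'|)^2$, with primes referring to $A+3$. The last factor has average at most $C$ over the choice of point 3. This proves the second bound.

With primes now referring to $A+2$, we have $\kappa_{12}^2I_2\le4(K'_{12})^2/D_1'$. Its average over point 2 is at most $4t_1'/(a+1)$, so $E[\kappa_{12}^2I_2]\le Cd/n^2$.

Finally, suppose $I_2=I_3=1$, and let primes refer to $A+2+3$. By (\ref{block}), $|K_{23}|=|K'_{23}|\det M\le4|K'_{23}|$. Therefore
\[
|K_{12}|\le2|K'_{12}|+4|K'_{23}K'_{13}|,\qquad |r_3|\le2|r_3'|+4|K'_{23}r_2'| .
\]
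Put $u_i=(K'_{1i})^2$ and $v_i=1+(r_i')^2$. Since $|K'_{23}|\le1$,
\[
K_{12}^2s_3^2\le C\big[u_2v_3+u_3v_2+(K'_{23})^2(u_2v_2+u_3v_3)\big].
\]
We have $\sum_j(K'_{ij})^2\le1$ for every $i$ in the list. So the sum of the right side over all choices of points 2 and 3 is at most $C(\sum u_i)(\sum v_i)\le CnK'_{11}$. Dividing by $D_1\ge D_1'$ and by the number of choices gives $E[\kappa_{12}^2I_2s_3^2]\le CE[t_1']/n\le Cd/n^2$. \ $\blacksquare$

\section*{Proof of Theorem 2}

We may assume $m\ge4$. Let $\ell:R\to[0,1]$ be $(1/h)$-Lipschitz and constant on each of $(-\infty,1/2]$ and $[3/2,\infty)$. If $\ell(r)\ne\ell(r')$, then $|r|\le3/2+|r-r'|$. Hence, with $L=2/h$,
\begin{equation}\label{lip}
|\ell(r)-\ell(r')|\le L\,|r-r'|/\max(1,|r|).
\end{equation}
Put $\mathcal L(A)=\int\ell(r_A(z))\,d\Pi_0(z)$. The deviation of the class-0 leave-one-out average from $\mathcal L(S)$ is $V_1+V_2$, where
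\[
V_1=\frac1m\sum_j\big[\mathcal L(S-j)-\mathcal L(S)\big],\qquad V_2=\frac1m\sum_ju_j,\qquad u_j=\ell(r_{S-j}(z_j))-\mathcal L(S-j),
\]
and $j$ runs over class 0. We show that, uniformly in $\lambda$,
\begin{equation}\label{goal}
E[V_1^2]+E[V_2^2]\le C\Big(\frac1n+\frac{d^2}{n^2}+\frac{L^2d}{n^2}\Big).
\end{equation}
Write $q_A=\int\min(1,K_A(z,z))\,d\Pi_0(z)$. This bounds the $\Pi_0$-measure of $\{z:K_A(z,z)>1\}$.

\emph{The term $V_1$.} At most $2d$ indices have $K_S(j,j)>1/2$. For the others,
\[
|r_{S-j}(z)-r_S(z)|=\frac{|K_S(z,j)\,r_S(j)|}{1-K_S(j,j)}\le2|K_S(z,j)\,r_S(j)|,
\]
and by (\ref{sums}) these terms sum to at most $2\sqrt{nK_S(z,z)}$. Thus $|V_1|\le2d/m+q_S+CL\sqrt{q_S/n}$. Lemma~\ref{mom} gives the required bound.

\emph{The term $V_2$.} We start from the second-moment expansion of \cite{RW}, $E[V_2^2]\le1/m+|E[u_1u_2]|$. Let $A=S-1-2$ and $u_i^\circ=\ell(r_A(z_i))-\mathcal L(A)$. Both $u_i$ and $u_i^\circ$ have mean zero in $z_i$ given all other points, and $u_i^\circ$ does not depend on $z_{3-i}$. Hence
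\[
E[u_1u_2]=E[(u_1-u_1^\circ)(u_2-u_2^\circ)].
\]
Define
\[
\Delta_{ij}=|\ell(r_{A+j}(z_i))-\ell(r_A(z_i))|,\qquad \alpha=E[\Delta_{12}\mid A,z_1],\qquad \beta=E[\Delta_{21}\mid A,z_1].
\]
Then $|u_2-u_2^\circ|\le\Delta_{21}+\beta$, and symmetrically for $u_1$. Since $E[\alpha\mid A]=E[\beta\mid A]$,
\begin{equation}\label{three}
|E[u_1u_2]|\le E[\Delta_{12}\Delta_{21}]+2E[\alpha\beta]+E\big[E[\alpha\mid A]^2\big].
\end{equation}

Put $\rho_i=\max(1,|r_i|)/\sqrt{D_i}$. By (\ref{one}) and (\ref{lip}),
\begin{equation}\label{recip}
\Delta_{ij}\le\min\big(1,\ L|\kappa_{ij}|\,\rho_j/\rho_i\big).
\end{equation}
The ratios cancel in the product $\Delta_{12}\Delta_{21}$. Using the bound 1 when $I_1=I_2=0$, we get
\[
E[\Delta_{12}\Delta_{21}]\le E[t_1t_2]+2L^2E[\kappa_{12}^2I_2].
\]

If $I_i=1$, then $1/\sqrt2\le\rho_i\le s_i$. Let $w=E[|\kappa_{12}|s_2\mid A,z_1]$. By (\ref{recip}),
\[
\alpha\le\min(1,\ q_A+Lw/\rho_1),\qquad \beta\le\min(1,\ q_A+\sqrt2\,Lw\rho_1).
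\]
When $I_1=0$, an event of conditional probability at most $q_A$, these give $\alpha\beta\le2q_A+\sqrt2L^2w^2$. When $I_1=1$, they give $\alpha\beta\le C(q_A^2s_1^2+L^2w^2)$. Also $E[\alpha\mid A]\le2q_A+\sqrt2L\,E[w\mid A]$. So the last two terms of (\ref{three}) are at most
\[
C\,E[t_1t_2(1+s_3^2)]+CL^2E[w^2].
\]
Finally,
\[
E[w^2]=E\big[(|\kappa_{12}|I_2s_3)(|\kappa_{13}|I_3s_2)\big]\le E[\kappa_{12}^2I_2s_3^2].
\]
Lemma~\ref{mom} now yields (\ref{goal}).

Since $\ell$ is bounded and continuous, we may let $\lambda\downarrow0$. Class 1 is treated in the same way. The probability that $\psi^{(h)}$ misclassifies $z$ is $\ell(r_S(z))$, with $\ell$ rising linearly from 0 to 1 on $[1-h,1+h]$. This proves (\ref{loobound}).

For the second statement, let $\ell_-$ and $\ell_+$ rise linearly on $[1,1+h]$ and $[1-h,1]$, respectively. The 0-1 loss lies between them, and their leave-one-out averages differ by at most $\hat\nu_h$. Apply (\ref{goal}) to both. \ $\blacksquare$

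\section*{Proof of Theorem 3}

We need an anti-concentration lemma for planar set functions that are nearly additive at every scale. It uses the inequality of Erd\H{o}s \cite{Er}: a sum of $N$ numbers of modulus at least $v>0$, with independent random signs, falls in a given open interval of length $2v$ with probability at most $N^{-1/2}$. Revealing the few dominant terms first is an idea from the study of threshold functions \cite{Se}.

For $a,b\in R^2$, let $Z(a,b)=\{ua+vb:|u|,|v|\le1\}$. If a finite family spans $R^2$, and $a,b$ is a pair in it with largest $|\det(a,b)|$, then the family lies in $Z(a,b)$ by Cramer's rule.

\begin{lemma}\label{plane}
For every $M\ge1$ and $\eta>0$ there are an integer $k$ and $\delta>0$ with the following property. Let $F$ map the subsets of $\{1,\dots,2k\}$ to $R^2$, put $a_i(\sigma)=F(\sigma+i)-F(\sigma)$, and suppose that
\begin{equation}\label{near}
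a_i(\sigma+j)-a_i(\sigma)\in\delta\,Z(a_i(\sigma),a_j(\sigma))\quad\text{for all distinct }i,j\notin\sigma .
\end{equation}
Choose distinct $i,j$, and a $k$-subset $\sigma$ of the remaining indices, uniformly at random. Then the event
\[
\mathcal B=\big\{\det(a_i(\sigma),a_j(\sigma))\ne0,\quad F(\sigma)\in M\,Z(a_i(\sigma),a_j(\sigma))\big\}
\]
has probability at most $\eta$.
\end{lemma}

\emph{Proof.} Take integers $L$ and $t$ large, then $k$ much larger than $Lt$, and finally $\delta$ small. Put $\rho=1/(10(k+M))$. In this proof $o(1)$ refers to $\delta\to0$.

We proceed in at most $L$ rounds. In each we reveal, for at most $t$ indices, whether the index is in $\sigma$, is one of $i,j$, or neither. We stop if $i$ or $j$ is revealed, which has total probability $O(Lt/k)$.

At the start of a round, let $\sigma_0$ be the revealed part of $\sigma$, let $J$ be the set of unrevealed indices, and write $a_l=a_l(\sigma_0)$ for $l\in J$. If these vectors do not span $R^2$, then (\ref{near}) keeps $a_i(\sigma)$ and $a_j(\sigma)$ in their span, and $\mathcal B$ fails. Otherwise, change coordinates linearly so that a pair of largest determinant is the standard basis. This affects neither (\ref{near}) nor $\mathcal B$, and now all $a_l$ lie in $[-1,1]^2$. Iterating (\ref{near}) gives
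\begin{equation}\label{lin}
a_l(\sigma)=a_l+o(1)\quad(l\in J\setminus\sigma),\qquad F(\sigma)=F(\sigma_0)+\sum_{l\in\sigma\cap J}a_l+o(1).
\end{equation}

\emph{Case 1: for some unit vector $w$, the set $H=\{l\in J:|w^Ta_l|>\rho\}$ has at most $t$ elements.} One of the two basis vectors, say $a_{l^*}$, has $|w^Ta_{l^*}|>2/3$. Reveal $H$, with $l^*$ last. The outcomes ``in $\sigma$'' and ``neither'' for $l^*$ each have conditional probability at least $1/4$. For at least one of them,
\[
\Big|w^T\Big(F(\sigma_0)+\sum_{l\in\sigma\cap H}a_l\Big)\Big|\ge\frac13 .
\]
In that event $|w^TF(\sigma)|\ge1/3-k\rho-o(1)$, whereas $\mathcal B$ requires $|w^TF(\sigma)|\le2M\rho+o(1)$. So $\mathcal B$ fails. Otherwise we begin a new round. The probability of completing $L$ rounds undecided is at most $(3/4)^L$.

\emph{Case 2: there is no such $w$.} Let $n_l=a_l/|a_l|$, with an arbitrary unit vector when $a_l=0$. Let $w$ be the unit vector with $w^Tv=\det(n_i,v)$ for all $v$, and put $b_l=w^Ta_l$, so that $b_i=0$.

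The determinant is antisymmetric. Counting pairs shows that at most $6t$ indices $i$ have fewer than $3t$ other indices $l$ with $\det(n_i,n_l)\ge0$, and likewise with $\le0$. So, except with probability $O(t/k)$, there are $3t$ indices $l\ne i$ with $b_l\ge0$ and $3t$ with $b_l\le0$, and $j$ is not among the $t$ indices of largest $|b_l|$.

Let $b^*$ be the $t$th largest $|b_l|$. Then $b^*\ge\max(\rho,|b_j|)$. Match each of the $t$ largest terms with a term of weakly opposite sign. This gives $t$ disjoint pairs $(l,l')$ that avoid $i,j$ and satisfy $|b_l-b_{l'}|\ge b^*$. By (\ref{lin}), $\mathcal B$ implies
\[
\Big|w^TF(\sigma_0)+\sum_{l\in\sigma\cap J}b_l\Big|\le2Mb^* .
\]
For large $k$, with conditional probability $1-O(1/t)$, at least $t/4$ of the pairs have exactly one member in $\sigma$. Given which pairs these are and the rest of $\sigma$, the members are chosen independently and uniformly. Erd\H{o}s's inequality therefore bounds the conditional probability of $\mathcal B$ by $CM/\sqrt t$.

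Altogether $P(\mathcal B)\le(3/4)^L+CM/\sqrt t+CLt/k\le\eta$. \ $\blacksquare$

\medskip
We turn to the theorem, and may assume $p\le n$. Fix $\zeta\in(0,1)$. We construct an estimator of $\eps_0$ with RMS at most $Cp/n+C\zeta+o(1)$, where $o(1)$ now refers to $n\to\infty$, uniformly in $p,\Pi_0,\Pi_1$. For random quantities it is understood in probability. Class 1 is handled identically, with a strict inequality in the loss. Letting $\zeta\to0$ slowly then proves the theorem.

Choose integers, depending only on $\zeta$, with
\[
s_1\ge\zeta^{-2},\qquad s_2\ge s_1\zeta^{-2},\qquad s_2\sqrt{s_1/s_3}\le\zeta^2,\qquad s=s_1+s_2+s_3 .
\]
Take $k,\delta$ from Lemma~\ref{plane} with $M=6s$ and $\eta=\zeta^2/s^2$, and take $k_0\ge2(k+s)\zeta^{-4}$.

We now use $\lambda=0$ and pseudoinverses, with $K_A(z,z)=\infty$ if $z$ is outside the span of $A$. The identities (\ref{one}) and (\ref{block}) hold for vectors in that span. We use the VC inequality in the following form \cite{VW}. If $g$ ranges over a $v$-dimensional space of functions, the largest difference between the probability of $\{g\le0\}$ and its frequency in $N$ independent trials has mean square at most $Cv/N$.

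\emph{Step 1: reduction to points near the threshold.} Set aside $k_0$ class-0 sample points, the \emph{reserve}, and let $B$ be the rest of $S$. Call $z$ \emph{low} if $K_B(z,z)\le1$, and \emph{high} otherwise. Let $B'$ be $B$ together with the high reserve points. Call a low point \emph{active} if $|\theta_{B'}^Tz|\le1/2$, and \emph{settled} otherwise.

Letting $\lambda\downarrow0$ in Lemma~\ref{mom} and using Fatou's lemma, we obtain
\begin{equation}\label{high}
E[\Pi_0(\text{high})^2]\le Cd^2/n^2,\qquad E[K_B(z,z')^2\,;\ z,z'\text{ low}]\le C/n
\end{equation}
for independent new points $z,z'$. The estimator ignores the error on high points, at a cost of $Cp/n$ in RMS.

Consider the reserve together with a fixed number of new points from $\Pi_0$. Given $B$ and the positions and values of the high points, the low ones are independent with law $\Pi_0(\cdot\mid\text{low})$. Let $\Gamma$ be the second-moment matrix of this law. Since
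\[
0\preceq\Gamma^{1/2}G_{B'}^+\Gamma^{1/2}\preceq\Gamma^{1/2}G_B^+\Gamma^{1/2},
\]
comparing Frobenius norms shows that the second bound in (\ref{high}) also holds for $K_{B'}$ at any two of these points.

Their residuals $r_{B'}$ are bounded in probability. Indeed, by exchangeability and (\ref{sums}), $E[r_S(z)^2]\le2$ for a reserve point and $E[r_{S+z}(z)^2]\le2$ for a new point. For a low new point $|r_S(z)|\le2|r_{S+z}(z)|$. Formula (\ref{block}), with $F$ the low reserve points, transfers these bounds from $S$ to $B'$.

Consequently, for every sublist $\sigma$ of these low points and any two others $z,z'$ among them,
\begin{equation}\label{weak}
K_{B'+\sigma}(z,z')=o(1),\qquad r_{B'+\sigma}(z)=r_{B'}(z)+o(1),\qquad D_{B'+\sigma}(z)=D_{B'}(z)+o(1).
\end{equation}
In particular, $\theta_S$ and $\theta_{B'}$ disagree on a set of settled points of measure $o(1)$.

Let $\pi=\Pi_0(\text{active})$, $Q=\Pi_0(\cdot\mid\text{active})$ and $g_A(x)=\theta_A^Tx$. From here on, $x$ and $x'$ also denote vectors in $R^d$. The error on low points is
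\[
\Pi_0(\text{settled},\ g_{B'}\le0)+\pi\,Q(g_S\le0)+o(1).
\]
By the conditional independence above, the frequencies in the reserve estimate the first term and $\pi$ with RMS $O(k_0^{-1/2})$. It remains to estimate $Q(g_S\le0)$ by a number in $[0,1]$.

If $\pi<\zeta$, any such number costs $O(\zeta)$. The event that $\pi\ge\zeta$ and fewer than $k+s$ reserve points are active has probability $O(\zeta^2)$; whenever so few are active, we output 0. All probabilities below are restricted to the remaining event, on which $\pi\ge\zeta$ and at least $k+s$ reserve points are active. Given $B$ and the positions and values of the other reserve points, the active ones are independent with law $Q$. Since $Q\le\Pi_0/\zeta$, (\ref{weak}) also applies to a fixed number of new points from $Q$.

\emph{Step 2: the estimator.} Take $s$ active reserve points, forming a set $T$, and split them into $T_1,T_2,T_3$ of sizes $s_1,s_2,s_3$. Put $A=S-T$ and
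\[
\varphi(x,z)=g_{A+z}(x)-g_A(x)=K_A(x,z)\,r_A(z)/D_A(z).
\]
For active points, (\ref{weak}) puts $r_A/D_A$ in $[1/5,2]$ with probability $1-o(1)$. By (\ref{block}) and (\ref{weak}),
\begin{equation}\label{expand}
g_S(x)=g_A(x)+\sum_{l\in T}c_l\,\varphi(x,z_l),\qquad c_l=\frac{r_S(z_l)D_A(z_l)}{r_A(z_l)}=1+o(1).
\end{equation}
We output 0 unless all $c_l$ are defined and $|c_l|\le2$. Define
\[
\mathrm{dist}(x,x')=\min_{\mu\in R}\ \max_{l\in T_3}|\varphi(x,z_l)-\mu\,\varphi(x',z_l)| .
\]
Let $d(x)$ be the minimum of $\mathrm{dist}(x,z_l)$ over $l\in T_1$, attained at the index $\alpha(x)$ and the scalar $\mu(x)$. Ties are broken by a fixed measurable rule. Set
\begin{equation}\label{sur}
\tilde g(x)=g_A(x)+\sum_{l\in T_1}c_l\,\varphi(x,z_l)+\mu(x)\sum_{l\in T_2\cup T_3}c_l\,\varphi(z_{\alpha(x)},z_l).
\end{equation}
The estimate of $Q(g_S\le0)$ is the fraction of points of $T_2$ at which $\tilde g\le0$.

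Although $\tilde g$ depends on $T_2$, it lies in the span of $2s_1+1$ functions that do not: $g_A$, and $\varphi(\cdot,z_l)$ and $\mu(\cdot)1\{\alpha(\cdot)=l\}$ for $l\in T_1$. By the VC inequality, the estimate is within $C\zeta$ of $Q(\tilde g\le0)$ in RMS.

\emph{Step 3: $\tilde g$ is close to $g_S$.} Let $x\sim Q$ be new. By (\ref{expand}) and (\ref{sur}),
\[
g_S(x)-\tilde g(x)=\sum_{l\in T_2\cup T_3}c_l\big[\varphi(x,z_l)-\mu(x)\varphi(z_{\alpha(x)},z_l)\big].
\]
The set of $z$ at which the bracket exceeds $d(x)$ in modulus contains no point of $T_3$, and it does not depend on $T_2$. Given $A$, $x$ and $T_1$, it is a union of two positivity sets from a fixed space of dimension at most $s_1+2$. By the VC inequality its expected $Q$-measure is at most $C\sqrt{s_1/s_3}$. So it meets $T_2$ with probability at most $C\zeta^2$.

Outside that event, $|g_S(x)-\tilde g(x)|\le2s\,d(x)$. The two functions then classify $x$ alike unless $x$ belongs to
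\[
\mathcal N=\{x:\ d(x)>0,\ |g_S(x)|\le2s\,d(x)\}.
\]

\emph{Step 4: $\mathcal N$ is small.} For independent new $x,x'\sim Q$ we have $E[Q(\mathcal N)^2]=P(x,x'\in\mathcal N)$. Given $A$, $T_3$ and $x$, the point $x'$ is exchangeable with the points of $T_1$. Hence $\mathrm{dist}(x,x')\ge d(x)$ except with probability at most $1/(s_1+1)$. The same holds with $x$ and $x'$ exchanged. Suppose that both inequalities hold and that $x,x'\in\mathcal N$.

Put $a_l=(\varphi(x,z_l),\varphi(x',z_l))$ and $F_A=(g_A(x),g_A(x'))$, and define $F_S$ likewise. For every $w\in R^2$,
\[
\max_{l\in T_3}|w^Ta_l|\ge\max\big(|w_1|\,d(x),\ |w_2|\,d(x')\big).
\]
So the $a_l$ span $R^2$, and $|w^TF_S|\le4s\max_{l\in T}|w^Ta_l|$. By (\ref{expand}), $|w^TF_A|\le6s\max_{l\in T}|w^Ta_l|$ for every $w$. A pair $i,j\in T$ of largest determinant therefore satisfies
\begin{equation}\label{bad}
\det(a_i,a_j)\ne0,\qquad F_A\in6s\,Z(a_i,a_j).
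\end{equation}

Fix $i\ne j$ in $T$. Write $A$ as a list $B''$ plus $k$ active reserve points. Form a pool from these $k$ points, $z_i$, $z_j$, and $k-2$ new points from $Q$. Given $B''$, the pool consists of $2k$ independent points with law $Q$. For a subset $\sigma$ of the pool put $F(\sigma)=F_{B''+\sigma}$. By (\ref{one}), its increments are
\[
a_l(\sigma)=\big(K(x,z_l),K(x',z_l)\big)\,r(z_l)/D(z_l),
\]
evaluated at $B''+\sigma$. By (\ref{weak}), the factors $r/D$ stay in $[1/5,2]$ and vary by $o(1)$. The second identity in (\ref{one}) then gives
\[
a_l(\sigma+l')=(1+o(1))\,a_l(\sigma)+o(1)\,a_{l'}(\sigma)
\]
with scalar coefficients. Thus (\ref{near}) holds with probability $1-o(1)$. The pool is exchangeable, so Lemma~\ref{plane} bounds the probability of (\ref{bad}) by $\eta+o(1)$. Summing over pairs,
\[
E[Q(\mathcal N)^2]\le\frac2{s_1+1}+s^2\eta+o(1)\le3\zeta^2+o(1).
\]
With Steps 1--3, this proves the theorem. \ $\blacksquare$

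\section*{Proof of Theorem 4}

By symmetry it suffices to estimate $\eps_0$. Let $\Sigma$ be the fixed matrix, let $z_1,\dots,z_m\in R^p$ be the class-0 sample, and put $\varphi(x,z)=x^T\Sigma^{-1}z/m$. The discriminant minus the threshold is
\[
g_S(x)=-x^T\Sigma^{-1}\bar x_1+\sum_{l=1}^m\varphi(x,z_l)+\gamma(S),
\]
where $\gamma(S)$ does not depend on $x$. We repeat Steps 2--4 above with $Q=\Pi_0$, with $T$ any fixed set of $s$ class-0 indices, and with an additive fit:
\[
\mathrm{dist}(x,x')=\min_{\mu\in R}\ \max_{l\in T_3}|\varphi(x,z_l)-\varphi(x',z_l)-\mu| .
\]
Obtain $\tilde g$ from $g_S$ by replacing $\varphi(x,z_l)$ with $\varphi(z_{\alpha(x)},z_l)+\mu(x)$ for $l\in T_2\cup T_3$. Then $\tilde g$ is a function that does not depend on $T_2$, plus a linear combination of the $s_1$ indicators $1\{\alpha(\cdot)=l\}$. The arguments of Steps 2 and 3 bound the mean square error by
\[
C\Big(\frac{s_1}{s_2}+s_2\sqrt{s_1/s_3}+E[Q(\mathcal N)^2]\Big).
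\]

For new $x,x'$, put $b_l=\varphi(x,z_l)-\varphi(x',z_l)$. Given $x,x'$, these variables are independent and identically distributed, and $\mathrm{dist}(x,x')$ is half their range over $T_3$. The term $\gamma(S)$ cancels in $g_S(x)-g_S(x')$. So, except with probability $2/(s_1+1)$, the event $x,x'\in\mathcal N$ implies that some $i,j\in T_3$ satisfy
\begin{equation}\label{last}
\Delta=|b_i-b_j|>0,\qquad \Big|\sum_{l=1}^mb_l-(x-x')^T\Sigma^{-1}\bar x_1\Big|\le2s\Delta .
\end{equation}

We use Esseen's form of the Kolmogorov-Rogozin inequality \cite{Es}. A sum of $N$ independent copies of $b$ lies in a given interval of length $\Delta$ with probability at most $C/\sqrt{N\,H(\Delta)}$, where $H(\Delta)=P(|b-b'|\ge\Delta)$ and $b'$ is an independent copy of $b$. Apply this to the $m-2$ terms other than $b_i,b_j$. Since $P(H(|b_i-b_j|)\le v)\le v$ for all $v$, we have $E[H(|b_i-b_j|)^{-1/2}]\le2$. Hence (\ref{last}) has probability at most $Cs/\sqrt m$ for each pair, and
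\[
E[Q(\mathcal N)^2]\le\frac2{s_1}+\frac{Cs^3}{\sqrt m}.
\]
For large $m$, take $u=\lfloor m^{1/44}\rfloor$ and $(s_1,s_2,s_3)=(u,u^2,u^7)$. The mean square error is then at most $C/u$. \ $\blacksquare$

\end{document}
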